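# When Do Noisy Particle Data Obey a Mean-Field Equation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak-form regression fits a mean-field equation to histograms of particle positions. Under measurement noise, the histograms approximate the true density convolved with the noise law. Messenger and Bortz observed that the fitted equation may then acquire a diffusion term, as if the extrinsic noise were intrinsic. We determine when the convolved density really solves a mean-field equation. In dimension $d\ge2$, whatever the noise density, the interaction potential must be quadratic. On the line there is exactly one further family, formed by the log-sinh potentials and their logarithmic limit. For example, logistic noise turns a log-sinh gas into a Newtonian one, and the regression then converges at rate $\mathcal O(N^{-1/2})$ to the wrong force. Among models with constant diffusivity, noise can be exchanged for diffusion only when all forces are affine. For non-polynomial interactions we also prove that the two kinds of noise can be separated. One generic experiment determines an unknown Gaussian noise level, and outside the exceptional family the observed dynamics determine the model together with a nonparametric noise law.

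## 1. Problem Statement

Consider $N$ particles in $\mathbb R^d$ with interaction potential $K$, local potential $V$ and diffusivity $\sigma$:
$$dX^i_t=-\big(\nabla K*\mu^N_t+\nabla V\big)(X^i_t)\,dt+\sigma(X^i_t)\,dB^i_t,\qquad \mu^N_t=\frac1N\sum_{i=1}^N\delta_{X^i_t}.\tag{1.1}$$
Put $D=\frac12\sigma\sigma^T$ and call $M=(K,V,D)$ a *model*. Its mean-field equation is
$$\partial_t\mu_t=\mathcal A_M(\mu_t):=\nabla\cdot\big(\mu_t(\nabla K*\mu_t+\nabla V)\big)+\nabla^2:(D\mu_t).\tag{1.2}$$
Suppose that each recorded position carries an independent additive error with law $\eta$. For large $N$, histograms of the data then approximate $\eta*\mu_t$. We ask two questions.

**(Q1)** For which $M$ and $\eta$ is there a model $\tilde M=(\tilde K,\tilde V,\tilde D)$ whose mean-field equation is solved by $\eta*\mu_t$ whenever $\mu_t$ solves (1.2)?

**(Q2)** If $\eta$ is unknown, do the observed densities determine both $M$ and $\eta$?

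In the situation of (Q1), a method that sees only the limiting densities can fit $\tilde M$ perfectly, and its residual gives no warning of noise. Both questions concern densities, so particle labels are never used.

## 2. Background

Messenger and Bortz [1] learn (1.2) from histograms by the weak-form sparse regression algorithm WSINDy. For exact positions they prove convergence of least squares at rate $\mathcal O(N^{-1/2})$. For deterministic particles observed with Gaussian noise of large relative size $\epsilon$, their algorithm selects an additional term $\nu\Delta\mu$ with $\nu\approx\epsilon^2/2$. They interpret it as the intrinsic noise that best fits the data, and leave the combination of both noises to future work. Questions (Q1) and (Q2) come from these observations.

When noise is added to the *values* of a solution, polynomial and trigonometric libraries are mapped into themselves, so the limiting regression is solved exactly by a biased model [2]. We will see that noise in the *positions* behaves very differently. Identifiability of interactions from exact data is studied in [3, 4], and learning from unlabeled snapshots in [5]. Recent weak-form methods treat observation noise on tracked trajectories [6, 7]. On the deconvolution side, an unknown noise law can be identified when it has independent components and the signal satisfies dependence and tail conditions [8], and parametric noise laws can be fitted numerically together with a physical model [9]. Our answer to (Q2) needs no independence between the coordinates of the noise. It uses the nonlinearity of (1.2) instead.

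The one-dimensional exceptions have classical roots. The Stieltjes transform of the log gas solves a complex Burgers equation [10, 11]. Invariance of that equation under imaginary translations says that Cauchy noise preserves the dynamics, so this example is known. The log-sinh examples rest on the addition formula for $\coth$, as does the product rule for the operator in the intermediate long wave equation [12]. The Newtonian gas is likewise governed by a Burgers equation [13]. Our equation (4.4) belongs to a class whose general *analytic* solution was found by Braden and Buchstaber [14], building on Bruschi and Calogero [15]. Our unknowns are at first only distributions, so we solve it directly, gaining regularity by the standard device of integrating in one variable [16]. To our knowledge, the classification and the identifiability theorems below are new.

### 2.1. Contributions

(I) We find all interaction potentials that can occur in (Q1), for every dimension and every noise density. For constant diffusivities we give necessary and sufficient conditions on the whole model (Theorem 4.1).

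(II) For a finite library, we show that one generic experiment exposes the noise and determines an unknown Gaussian noise level, even in the presence of unknown intrinsic noise (Theorem 5.1).

(III) We answer (Q2) for non-polynomial interactions and nonparametric noise (Theorem 5.2).

(IV) We exhibit a particle system for which the least-squares estimator of [1] converges to a different model (Theorem 6.1).

### 2.2. Paper Organization

Section 3 fixes the setting and introduces the exceptional family. Section 4 answers (Q1) and Section 5 answers (Q2). Section 6 contains examples, and Section 7 discusses what remains open.

## 3. Review of the mean-field setting

Under standard hypotheses $\mu^N_t$ converges to a solution of (1.2) [17]. Until Section 6 we work directly with that equation.

Write $\mathbb R^d_*=\mathbb R^d\setminus\{0\}$ and $\hat\varphi(\xi)=\int e^{-i\xi\cdot x}\varphi(x)\,dx$. Let $\mathcal S$ be the Schwartz space and $\mathcal P\subset\mathcal S$ the closed set of probability densities. A *character* is a function $\xi\mapsto e^{iz\cdot\xi}$ with $z\in\mathbb R^d$. A function $m$ is *Hermitian* if $m(-\xi)=\overline{m(\xi)}$. A function has *growth $p$* if it is $\mathcal O((1+|x|)^p)$. The reflection of $\eta$ is $\check\eta$, and potentials are taken modulo constants.

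**Assumptions 1.** For a fixed $p\ge0$, all models and noise laws satisfy the following.

(I) $K$ is real, even, locally integrable and $C^1$ on $\mathbb R^d_*$, with $|\nabla K(x)|\le C|x|^p$ for $|x|\ge1$.

(II) $\nabla V$ and the symmetric matrix field $D$ are continuous and have growth $p$. No sign is imposed on $D$.

(III) $\eta$ is a probability measure with $\int|z|^p\,d\eta(z)<\infty$.

Gradients are distributional. We call $K$ *regular* if $\hat K$ is a continuous function on $\mathbb R^d_*$. Examples are $|x|^s$ and $|x|^s\log|x|$ for $s>-d$, and their perturbations by integrable functions. Regularity is assumed only in Section 5.

### 3.1. Weak form

By (I), $\nabla K$ is a compactly supported distribution plus a continuous function of growth $p$. Hence, for $\mu=\varphi$ or $\mu=\eta*\varphi$ with $\varphi\in\mathcal S$, the pairing
$$\langle\theta,\mathcal A_M(\mu)\rangle=\int\big(D:\nabla^2\theta-\nabla\theta\cdot(\nabla K*\mu+\nabla V)\big)\mu\,dx,\qquad\theta\in C_b^\infty,$$
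is well defined. It is continuous in $\varphi$ and linear in $M$.

We require a *solution* to satisfy the weak equation at the initial time as well, so that $\frac d{dt}\langle\theta,\mu_t\rangle|_{t=0+}=\langle\theta,\mathcal A_M(\mu_0)\rangle$. This is the only property of solutions that we use. If $\mu_t$ solves the equation for $M$ and $\eta*\mu_t$ solves the equation for $\tilde M$, then the *residual*
$$R(\mu):=\eta*\mathcal A_M(\mu)-\mathcal A_{\tilde M}(\eta*\mu)$$
vanishes at $\mu_0$. We say that **$\tilde M$ closes $M$ under $\eta$** if $R(\mu)=0$ for all $\mu\in\mathcal P$.

The residual is the sum of a linear term and $\frac12B(\mu,\mu)$, where
$$B(\varphi,\psi)=\eta*Q_K(\varphi,\psi)-Q_{\tilde K}(\eta*\varphi,\eta*\psi),\qquad Q_K(\varphi,\psi)=\nabla\cdot(\varphi\,\nabla K*\psi+\psi\,\nabla K*\varphi).$$

### 3.2. The log-sinh family

For $d=1$ and $0<a<\infty$ define
$$K_a(x)=-\frac{2a}\pi\log\Big|\sinh\frac{\pi x}{2a}\Big|,\qquad K_0(x)=-|x|,\qquad K_\infty(x)=-\log|x|.$$
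The standard transforms are $\widehat{K_a'}=i\,\mathrm{p.v.}f_a$, where
$$f_a(\xi)=2a\coth a\xi,\qquad f_0(\xi)=2/\xi,\qquad f_\infty(\xi)=\pi\operatorname{sgn}\xi.$$
For $0\le b<a<\infty$, the normalized Poisson kernel of a strip is the probability density
$$\eta_{a,b}(z)=\frac{\sin(\pi b/a)}{2b\,\big(\cosh(\pi z/a)+\cos(\pi b/a)\big)},\qquad \hat\eta_{a,b}(\xi)=\frac{a\sinh b\xi}{b\sinh a\xi}.$$
Here and below, a zero parameter is understood as a limit. The variance is $(a^2-b^2)/3$, and $\eta_{a,0}(z)=\frac\pi{4a}\operatorname{sech}^2\frac{\pi z}{2a}$ is the logistic density.

For $\theta\in C^2_b$, let
$$H^a_\theta(x,y)=K_a'(x-y)\big(\theta'(x)-\theta'(y)\big),$$
extended continuously to the diagonal. This function is bounded, and the usual symmetrization gives $\langle\theta,Q_{K_a}(\varphi,\psi)\rangle=-\iint H^a_\theta(x,y)\varphi(x)\psi(y)\,dx\,dy$.

**Lemma 3.1.** *Let $(K,\tilde K)=(K_a,K_b)$. Suppose that $0\le b<a<\infty$ and $\eta=\eta_{a,b}$, or that $a=b=\infty$ and $\eta$ is a centered Cauchy density. Then $B=0$ on $\mathcal S\times\mathcal S$. Moreover, for independent $Z,Z'\sim\eta$,*
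$$\mathbb E\,H^b_\theta(x+Z,y+Z')=H^a_{\eta*\theta}(x,y),\qquad x,y\in\mathbb R,\quad\theta\in C^2_c.\tag{3.1}$$

*Proof.* With $m=\hat\eta$ and $\xi,\zeta\neq0$, we have
$$m(\xi+\zeta)\big(f_a(\xi)+f_a(\zeta)\big)-m(\xi)m(\zeta)\big(f_b(\xi)+f_b(\zeta)\big)=0.\tag{3.2}$$
For finite $a$, both terms equal $2a^2\sinh b(\xi+\zeta)/(b\sinh a\xi\,\sinh a\zeta)$. In the Cauchy case, both vanish when $\xi\zeta<0$, and $m=e^{-\epsilon|\xi|}$ is multiplicative when $\xi\zeta>0$.

By Fourier inversion, $B(\varphi,\psi)(x)$ is the limit as $\delta\to0$ of the integral over $\{|\xi|,|\zeta|>\delta\}$ of the left side of (3.2) against $-(2\pi)^{-2}(\xi+\zeta)e^{ix(\xi+\zeta)}\hat\varphi(\xi)\hat\psi(\zeta)$. Thus $B=0$.

Pairing $B$ with $\theta$ shows that the two sides of (3.1) have the same integral against every $\varphi(x)\psi(y)$. Both sides are continuous, so they agree. ∎

## 4. Closure

### 4.1. The symbol of the residual

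Let $m=\hat\eta$, and let $k$ be the restriction of $\hat K$ to $\mathbb R^d_*$. The potential $\tilde K$ enters $R$ only through $\nabla\tilde K*\eta$. This field is curl-free, so on $\mathbb R^d_*$ its transform is $i\xi\gamma$ for a scalar distribution $\gamma$. If $\tilde K$ is regular, then $\gamma=m\hat{\tilde K}$. On $\mathbb R^d_*\times\mathbb R^d_*$ define
$$\Lambda(\xi,\zeta)=(\xi+\zeta)\cdot\Big[m(\xi+\zeta)\big(k(\xi)\xi+k(\zeta)\zeta\big)-\gamma(\xi)m(\zeta)\xi-m(\xi)\gamma(\zeta)\zeta\Big].\tag{4.1}$$
In suitable linear coordinates each term is a polynomial times a tensor product, so $\Lambda$ is a well-defined distribution.

**Lemma 4.1.** *If $\hat\varphi,\hat\psi\in C_c^\infty(\mathbb R^d_*)$ and $\theta\in\mathcal S$, then*
$$\langle\theta,B(\varphi,\psi)\rangle=-(2\pi)^{-2d}\big\langle\Lambda,\ \hat\theta(-\xi-\zeta)\hat\varphi(\xi)\hat\psi(\zeta)\big\rangle.\tag{4.2}$$
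*If $\tilde M$ closes $M$, then $B(\varphi,\psi)=0$ for all $\varphi,\psi\in\mathcal S$ of integral zero, and $\Lambda=0$.*

*Proof.* Write each factor in $B$ by Fourier inversion; all the transforms have compact support. The divergence contributes $i(\xi+\zeta)$. A force contributes $i\xi k(\xi)$ or $i\xi\gamma(\xi)$, or the same in $\zeta$. Convolution with $\eta$ contributes $m$ at the frequency of the function on which it acts. This gives (4.2).

Finitely many Schwartz functions are dominated by a multiple of one $\lambda\in\mathcal P$: take the supremum of their moduli over unit balls and mollify. So for real $\varphi,\psi$ of integral zero, $\lambda+s\varphi+t\psi\in\mathcal P$ for small $s,t$. The coefficient of $st$ in its residual is $B(\varphi,\psi)$, which must vanish. Bilinearity gives the complex case, and (4.2) gives $\Lambda=0$. ∎

**Lemma 4.2.** *Suppose that $\Lambda=0$, that $\xi_0\ne0$, and that $m(\xi_0+\cdot)$ is not a multiple of $m$.*

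*(i) The distributions $k,\gamma$ are continuous functions near $\xi_0$.*

*(ii) If $k,\gamma$ are continuous on $\mathbb R^d_*$ and $m\in C^n(\mathbb R^d_*)$, then $k,\gamma$ are $C^n$ near $\xi_0$. This part holds for any continuous $m$ with $m(0)=1$.*

*Proof.* The functions $m(\xi_0+\zeta)\,\xi_0\cdot(\xi_0+\zeta)$ and $m(\zeta)\,\xi_0\cdot(\xi_0+\zeta)$ of $\zeta$ are linearly independent. Choose $\tau_1,\tau_2\in C_c^\infty(\mathbb R^d\setminus\{0,-\xi_0\})$ dual to them. Testing $\Lambda=0$ against $\tau_j(\zeta)$ gives
$$\alpha_j(\xi)k(\xi)-\beta_j(\xi)\gamma(\xi)=\ell_j(\xi)m(\xi)-r_j(\xi),\qquad r_j(\xi)=\big\langle k\tau_j,\ \zeta\cdot(\xi+\zeta)\,m(\xi+\zeta)\big\rangle_\zeta.$$
Here $\alpha_j(\xi)=\int m(\omega)\,\xi\cdot\omega\,\tau_j(\omega-\xi)\,d\omega$ is smooth, and $\beta_j,\ell_j$ are polynomials. The matrix with rows $(\alpha_j,\beta_j)$ is the identity at $\xi_0$. We can therefore solve for $k,\gamma$ near $\xi_0$, and it remains to examine $r_j$.

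The distribution $r_j$ is a combination, with polynomial coefficients, of expressions $\langle\hat u,m(\xi+\cdot)\rangle$ in which $u$ is a component of $\nabla K$ convolved with a Schwartz function. Each such expression is $(2\pi)^d$ times the Fourier transform of the measure $u(-z)\,d\eta(z)$. That measure is finite because $u$ has growth $p$. So $r_j$ is continuous, which proves (i).

For (ii), note that $\xi+\zeta\ne0$ when $\zeta\in\operatorname{supp}\tau_j$ and $\xi$ is near $\xi_0$, and differentiate under the integral. ∎

### 4.2. Two or more dimensions

**Lemma 4.3.** *Let $d\ge2$. Let $m$ be continuous and Hermitian with $m(0)=1$, and let $k,\gamma$ be continuous on $\mathbb R^d_*$. If $\Lambda=0$, then $\gamma=mk$ and $(1-|m|^2)k=0$.*

*Proof.* Fix $\zeta\ne0$ and $e\perp\zeta$ with $|e|=|\zeta|$. For $0<s<\pi/2$ put
$$\omega=\zeta\cos^2s+e\sin s\cos s,\qquad\xi=\omega-\zeta.$$
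Thus $\omega$ runs along a semicircle with diameter $[0,\zeta]$. We have $\xi\cdot\omega=0$ and $\zeta\cdot\omega=|\omega|^2$, so
$$0=\Lambda(\xi,\zeta)/|\omega|^2=m(\omega)k(\zeta)-m(\xi)\gamma(\zeta).\tag{4.3}$$
Letting $s\to0$ gives $\gamma(\zeta)=m(\zeta)k(\zeta)$. Letting $s\to\pi/2$ gives $k(\zeta)=m(-\zeta)\gamma(\zeta)$. ∎

In Section 5.2, $m$ will be a ratio of characteristic functions and may have modulus one. The next lemma covers that case, in every dimension.

**Lemma 4.4.** *Let $m$ be continuous, Hermitian and without zeros, with $m(0)=1$. Let $k\not\equiv0$ be even and continuous on $\mathbb R^d_*$. Suppose that $m(\xi+\zeta)=m(\xi)m(\zeta)$ whenever*
$$S_k(\xi,\zeta):=(\xi+\zeta)\cdot\big(k(\xi)\xi+k(\zeta)\zeta\big)\ne0.$$
*Then either $m$ is a character, or $d=1$, $k=c/|\xi|$, and $m$ is a character times $e^{-\epsilon|\xi|}$ with real $\epsilon\neq0$.*

*Proof.* For each $\xi\ne0$ there is $\zeta\ne0$ with $S_k(\xi,\zeta)\ne0$. If $k(\xi)\ne0$, take $\zeta=\xi$. Otherwise take $\zeta$ in the open set $\{k\ne0\}$ with $\zeta\cdot(\xi+\zeta)\ne0$.

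Let $L$ be the continuous logarithm of $m$ with $L(0)=0$. For small $x,y$, the quantity $L(\xi+\zeta+x+y)-L(\xi+x)-L(\zeta+y)$ is constant. Hence $x\mapsto L(\xi+x)-L(\xi)$ is continuous and additive near $0$, so it is linear there. Thus $L$ is affine on each component of $\mathbb R^d_*$, and in fact linear because $L(0)=0$. The Hermitian symmetry gives the stated forms of $m$.

If $\epsilon\neq0$, then $|m(\xi-\zeta)|\ne|m(\xi)m(-\zeta)|$ for all $\xi,\zeta>0$. Hence $S_k(\xi,-\zeta)=0$, which says that $\xi k(\xi)$ is constant on $(0,\infty)$. ∎

### 4.3. One dimension

Put $f=\xi k$ and $g=\xi\gamma$. Since $K$ is real and even, $f$ is real and odd. For continuous $f$ and $g$, the equation $\Lambda=0$ reads
$$m(\xi+\zeta)\big(f(\xi)+f(\zeta)\big)=g(\xi)m(\zeta)+m(\xi)g(\zeta),\qquad\xi,\zeta\ne0.\tag{4.4}$$

**Lemma 4.5.** *Let $m$ be continuous, Hermitian and not a character, with $m(0)=1$. Assume that $|m|<1$ on $\mathbb R_*$ or that $m$ has no zeros. Let $f,g\in C(\mathbb R_*)$ satisfy (4.4), with $f$ real and odd. After multiplying $m$ and $g$ by a common character, one of the following holds.*

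*(i) $f=g=0$.*

*(ii) $f=c\operatorname{sgn}\xi$, $g=fm$ and $m=e^{-\epsilon|\xi|}$, with real $c,\epsilon\ne0$.*

*(iii) There are real numbers $\alpha\ne0$, $a\ge0$ and $b^2\ne a^2$, where $b$ may be imaginary, such that on $(0,\infty)$*
$$f=\alpha\frac{y'}y,\qquad m=\frac wy,\qquad g=\alpha\frac{w'}y,\qquad\text{with}\quad y=\frac{\sinh a\xi}a,\quad w=\frac{\sinh b\xi}b.$$

*Proof.* **Step 1: eliminating $g$.** The distributions $m'$ and $m$ are linearly independent on $\mathbb R_*$. Otherwise $m=e^{c\xi}$, and a Hermitian exponential is a character. Rewrite (4.4) as
$$\zeta f(\zeta)\,\frac{m(\xi+\zeta)-m(\xi)}\zeta+\big(f(\zeta)-g(\zeta)\big)m(\xi)=g(\xi)m(\zeta)-f(\xi)m(\xi+\zeta).$$
Test this in $\xi$ against two functions in $C_c^\infty(\mathbb R_*)$ dual to $m'$ and $m$. The result is a linear system for $\zeta f(\zeta)$ and $f(\zeta)-g(\zeta)$. As $\zeta\to0$, its matrix tends to the identity and its right side converges. So the two unknowns have limits $\alpha\in\mathbb R$ and $\beta\in\mathbb C$, and
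$$g=fm+\alpha m'+\beta m\quad\text{on }\mathbb R_*.\tag{4.5}$$
In particular, $m\in C^1(\mathbb R_*)$ if $\alpha\ne0$. With $\Gamma(\xi,\zeta)=m(\xi+\zeta)-m(\xi)m(\zeta)$, equation (4.4) becomes
$$\big(f(\xi)+f(\zeta)\big)\Gamma(\xi,\zeta)=\alpha\big(m'(\xi)m(\zeta)+m(\xi)m'(\zeta)\big)+2\beta\,m(\xi)m(\zeta).\tag{4.6}$$

**Step 2: the case $\alpha=0$.** Taking $\zeta=-\xi$ small gives $\beta=0$. Hence $g=fm$ and $(f(\xi)+f(\zeta))\Gamma(\xi,\zeta)=0$. If $f\equiv0$ we have (i), so assume that $f\not\equiv0$.

If $m$ has no zeros, Lemma 4.4 gives (ii). If $|m|<1$ on $\mathbb R_*$, then $\Gamma(\xi,\zeta)\ne0$ for $\zeta$ near $-\xi$. So $f$ is locally constant, and $f=c\operatorname{sgn}$. Then $m$ is multiplicative on $(0,\infty)$, which again gives (ii).

**Step 3: smoothness when $\alpha\ne0$.** Suppose that $m(\xi_0+\cdot)$ is a multiple of $m$ for some $\xi_0\ne0$. Then $m(\xi_0)\ne0$ and $\Gamma(\xi_0,\cdot)=0$, so (4.6) contradicts the independence of $m'$ and $m$. We may therefore alternate Lemma 4.2(ii) with (4.5), and conclude that $m,f,g\in C^\infty(\mathbb R_*)$.

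Since $\xi f(\xi)\to\alpha\ne0$, there is $\xi_1\neq0$ with $f'(\xi_1)\ne0$. By (4.4) at $(\xi_1+s,-\xi_1)$, the product $m(s)\big(f(\xi_1+s)-f(\xi_1)\big)$ is smooth near $s=0$ and vanishes there. Its second factor has a simple zero, so $m$ is smooth at $0$.

The number $m'(0)$ is imaginary. Multiplying $m$ and $g$ by a character preserves (4.4) and $\alpha$, and lets us assume that $m'(0)=0$. Setting $\zeta=-\xi\to0$ in (4.6) now gives $\beta=0$. At $\zeta=-\xi$, equation (4.6) then says that $m(\xi)/m(-\xi)$ has derivative zero near $0$. Hence $m$ is even near $0$, and
$$m(\zeta)=1-\tfrac12v\zeta^2+\mathcal O(\zeta^4),\qquad v\in\mathbb R.$$
Put $u=f/\alpha$ and fix $\xi\neq0$ with $m'(\xi)\neq0$. Then $\Gamma(\xi,\cdot)$ has a simple zero at $0$, so (4.6) shows that $\zeta u(\zeta)$ extends smoothly to $0$. This function is real and even, so
$$u(\zeta)=\zeta^{-1}+\tfrac13\kappa\zeta+\mathcal O(\zeta^3),\qquad\kappa\in\mathbb R.$$

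**Step 4: two differential equations.** For any $\xi>0$,
$$\Gamma(\xi,\zeta)=m'\zeta+\tfrac12(m''+vm)\zeta^2+\tfrac16m'''\zeta^3+\mathcal O(\zeta^4),$$
with all functions evaluated at $\xi$. The coefficients of $\zeta$ and $\zeta^2$ in (4.6) give
$$m''+2um'+3vm=0,\qquad m'''+3u(m''+vm)+(2\kappa+3v)m'=0.\tag{4.7}$$
Subtract the derivative of the first equation from the second, and use the first once more. This yields
$$m'\,(u'+u^2-\kappa)=0.\tag{4.8}$$

Let $y(\xi)=\xi\exp\int_0^\xi(u(s)-s^{-1})\,ds$. Then $y>0$ and $y'=uy$ on $(0,\infty)$. The first equation in (4.7) reads $(y^2m')'=-3vy^2m$. If $v=0$, it makes $m$ constant, which is excluded. So $v\ne0$. As $m$ is a nonzero solution of a linear second-order equation, $m''=-3vm\ne0$ at every zero of $m'$. These zeros are therefore isolated, and (4.8) gives $u'+u^2=\kappa$ on $(0,\infty)$.

Thus $y''=\kappa y$, with $y(0)=0$ and $y'(0)=1$. Positivity of $y$ forces $\kappa=a^2\ge0$. By (4.7), $w=my$ satisfies $w''=(a^2-3v)w$ with the same initial values. Finally, (4.5) gives $g=\alpha w'/y$. This is (iii), with $b^2=a^2-3v$. ∎

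**Lemma 4.6.** *Let $\eta$ be a density, with mean zero if it has a mean, and suppose that $\Lambda=0$. Then $\nabla(K-K^\circ)$ and $\nabla(\tilde K-\tilde K^\circ)*\eta$ are polynomials, where one of the following holds.*

*(a) $K^\circ=\tilde K^\circ=0$.*

*(b) $d=1$, $(K^\circ,\tilde K^\circ)=(cK_a,cK_b)$ and $\eta=\eta_{a,b}$, with $c\ne0$ and $0\le b<a<\infty$.*

*(c) $d=1$, $K^\circ=\tilde K^\circ=cK_\infty$ with $c\neq0$, and $\eta$ is a Cauchy density.*

*Proof.* Since $\eta$ is a density, $|m|<1$ on $\mathbb R^d_*$. If $m(\xi_0+\cdot)$ is a multiple of $m$, evaluation at $0$ and $-\xi_0$ gives $|m(\xi_0)|=1$, so $\xi_0=0$. By Lemma 4.2, $k$ and $\gamma$ are continuous on $\mathbb R^d_*$.

A distribution whose transform is supported at the origin is a polynomial. Hence Lemma 4.3 gives (a) when $d\ge2$. When $d=1$, apply Lemma 4.5, in which multiplication by a character amounts to translating $\eta$. Cases (i) and (ii) give (a) and (c). In case (iii) no translation is needed, because $\eta$ has mean zero. If $b^2\ge0$, then $|m|<1$ forces $b^2<a^2$, and we obtain (b) with $c=\alpha/2$.

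It remains to exclude $b=ir$ with $r>0$. In that case $\eta$ is the convolution of the uniform law on $[-r,r]$ with the law whose transform is $\xi/y(\xi)$. The latter law is logistic, or $\delta_0$ if $a=0$, and its transform is smooth and has no zeros. Convolving $\tilde K'$ with the uniform law gives
$$W(x)=\frac{\tilde K(x+r)-\tilde K(x-r)}{2r}.$$
The formula for $g$ now yields $\hat W=i\alpha\cos(r\xi)/\xi$ on $\mathbb R_*$. Thus $W$ equals $-\frac\alpha4\big(\operatorname{sgn}(x+r)+\operatorname{sgn}(x-r)\big)$ plus a polynomial, and it jumps at $r$. But $\tilde K$ is even and continuous at $2r$, so
$$2r\big(W(r+s)-W(r-s)\big)=\tilde K(2r+s)-\tilde K(2r-s)\to0\qquad\text{as }s\to0.$$
This is a contradiction. ∎

### 4.4. Classification

The symbol does not detect polynomial interactions or local terms. To treat them, define for vector fields $u,v$
$$T(\varphi;u,v)=\eta*\nabla\cdot(\varphi u)-\nabla\cdot\big((\eta*\varphi)v\big).$$

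**Lemma 4.7.** *Let $\eta$ be a density, and let $u,v$ be continuous gradient fields of growth $p$.*

*(i) For $\varphi\in C_c^\infty$, we have $T(\varphi(\cdot-y);u,v)\to0$ in distributions as $|y|\to\infty$.*

*(ii) If $T(\varphi;u,v)=0$ for all $\varphi\in C_c^\infty$ of integral zero, then $u$ and $v$ are equal and constant.*

*Proof.* For $\theta\in C_c^\infty$ we have $\langle\theta,T(\varphi;u,v)\rangle=\int\varphi\,I_\theta\,dx$, where
$$I_\theta(x)=\int\nabla\theta(x+z)\cdot\big(v(x+z)-u(x)\big)\eta(z)\,dz.$$
This function is continuous and is bounded by $C(1+|x|)^p\int_{|z|\ge|x|-C}\eta$. By (III) it tends to zero at infinity, which proves (i).

In (ii), $I_\theta$ is constant and hence zero. Fix $x$ and write $v(x+z)-u(x)=\nabla\Phi(z)$. Then $\eta\nabla\Phi$ is integrable and divergence-free. Test it against $\chi(z/n)\arctan\Phi(z)$, where $\chi\ge0$ is a cutoff equal to one near $0$, and let $n\to\infty$. We obtain
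$$\int\frac{|\nabla\Phi|^2}{1+\Phi^2}\,\eta\,dz=0.$$
So $v(x+z)=u(x)$ for all $x$ and all $z\in\operatorname{supp}\eta$. By Steinhaus's theorem, $\operatorname{supp}\eta-\operatorname{supp}\eta$ contains a ball around $0$. Every vector in that ball is a period of $v$, and (ii) follows. ∎

We make two harmless normalizations. Translating $\eta$, $\tilde V$ and $\tilde D$ together preserves closure, so we take $\eta$ to have mean zero if it has a mean. We also identify potentials $\tilde K$ that have the same field $\nabla\tilde K*\eta$, since they act identically on the data.

**Theorem 4.1.** *Let $\eta$ be a probability density.*

*(1) If $\tilde M$ closes $M$ under $\eta$, then for some symmetric matrix $A$,*
$$K=K^\circ+\tfrac12x\cdot Ax,\qquad\tilde K=\tilde K^\circ+\tfrac12x\cdot Ax,\tag{4.9}$$
*with $(K^\circ,\tilde K^\circ,\eta)$ as in (a), (b) or (c) of Lemma 4.6. In particular, $K$ is quadratic if $d\ge2$ or if $\eta$ is Gaussian.*

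*(2) Let $D$ and $\tilde D$ be constant. Then $\tilde M$ closes $M$ if and only if (4.9) holds, $\tilde V=V$ is a polynomial of degree at most two, and*
$$\nabla\cdot(\eta\,Hz)+(\tilde D-D):\nabla^2\eta=0,\qquad H:=A+\nabla^2V.\tag{4.10}$$

*(3) If $H=0$, then (4.10) means that $\tilde D=D$. If $H$ is definite, it means that $\eta=\mathcal N(0,\Sigma)$ and*
$$\tilde D=D+\tfrac12(H\Sigma+\Sigma H).$$
*Hence, for constant diffusivities, cases (b) and (c) require $H=0$ and $\tilde D=D$.*

*Proof.* (1) By Lemmas 4.1 and 4.6, the fields $F=\nabla(K-K^\circ)$ and $\tilde F=\nabla(\tilde K-\tilde K^\circ)*\eta$ are polynomials. By Lemma 3.1 and translation invariance, the pair $(K^\circ,\tilde K^\circ)$ contributes nothing to $B$. So for $\varphi,\psi\in C_c^\infty$ of integral zero,
$$0=B(\varphi,\psi)=T(\varphi;F*\psi,\tilde F*\psi)+T(\psi;F*\varphi,\tilde F*\varphi).$$
Replace $\psi$ by $\psi(\cdot-y)$. The first term is a polynomial in $y$, and the second tends to zero by Lemma 4.7(i). Hence the first term vanishes identically. By Lemma 4.7(ii), $F*\psi$ and $\tilde F*\psi$ are equal and constant.

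Taking for $\psi$ the derivatives of a mollifier shows that $F$ and $\tilde F$ are affine with the same linear part. Since $F$ is an odd gradient field, $F=Ax$ and $\tilde F=Ax+c_0$ with $A$ symmetric. If $A\ne0$, then $p\ge1$ and $\eta$ has mean zero. In all cases, therefore, the odd distribution $O=\nabla(\tilde K-\tilde K^\circ)-Ax$ satisfies $O*\eta=c_0$. Then $O*\eta*\check\eta$ is both odd and equal to $c_0$. So $c_0=0$, which proves (4.9).

(2) Assume (4.9), and put $u=Ax+\nabla V$ and $v=Ax+\nabla\tilde V$. The terms involving the mean of $\mu$ cancel, leaving
$$R(\mu)=T(\mu;u,v)-(\tilde D-D):\nabla^2(\eta*\mu).$$
If this linear expression vanishes on $\mathcal P$, it vanishes on $C_c^\infty$. Comparing it with its translate by $y$ gives $T\big(\varphi;u(\cdot+y)-u,\,v(\cdot+y)-v\big)=0$ for all $\varphi$ and $y$. By Lemma 4.7(ii), the increments of $u$ and $v$ are equal and independent of $x$. Thus $u=Hx+u_0$ and $v=Hx+u_0+e$ for some vectors $u_0,e$. For such fields, direct computation gives
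$$R(\mu)=-\mu*\Big[\nabla\cdot\big(\eta\,(Hz+e)\big)+(\tilde D-D):\nabla^2\eta\Big].\tag{4.11}$$
So closure is equivalent to the vanishing of the bracket, that is, to
$$H\xi\cdot\nabla m(\xi)=\big(ie\cdot\xi-\xi\cdot(\tilde D-D)\xi\big)m(\xi).\tag{4.12}$$
If $H\ne0$, then $p\ge1$, so $m\in C^1$ and $\nabla m(0)=0$. The left side is therefore always $o(|\xi|)$, which forces $e=0$. This proves necessity, and (4.11) proves sufficiency.

(3) The case $H=0$ is immediate from (4.12). If $H$ is definite, let $\Sigma$ be the symmetric solution of $\frac12(H\Sigma+\Sigma H)=\tilde D-D$. Then (4.12) says that $m(\xi)e^{\xi\cdot\Sigma\xi/2}$ is constant along the orbits of $\dot\xi=H\xi$. Every orbit approaches $0$ in one time direction, so this function equals $1$. Finally, in cases (b) and (c), $H$ is a scalar and $\eta$ is not Gaussian. ∎

**Remark 4.1.**

- The sufficient conditions are not restricted to smooth data. Identities (3.1) and (4.11) extend to probability measures, with a finite mean when linear forces are present. Thus convolution with $\eta$ maps measure solutions of the symmetrized weak equation for $M$ to those for $\tilde M$.
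- The theorem also applies when $\eta$ is the kernel of a density estimator, as used for example in [18]. For a non-quadratic interaction in $d\ge2$, no nonnegative convolution kernel of fixed bandwidth leads to an exact equation of the form (1.2).

## 5. Identifiability

### 5.1. One experiment

Theorem 4.1 concerns a single $\tilde M$ that works for all initial data, whereas a regression may choose its model after seeing the data. We show that finitely many free parameters do not help. A property is *generic* if it holds on a countable intersection of dense open subsets of the complete metric space $\mathcal P$.

**Lemma 5.1.** *Let $K$ be regular, and let $(\tilde M_\pi,\eta_\pi)$ be a family indexed by a locally compact set $\Pi\subset\mathbb R^q$, with each $\tilde K_\pi$ regular. Suppose that for $\theta\in\mathcal S$, the map $\pi\mapsto\langle\theta,R_\pi(\mu)\rangle$ is Lipschitz on compact sets, uniformly for $\mu$ in bounded subsets of $\mathcal S$. If $\Lambda_\pi\not\equiv0$ for every $\pi$, then a generic $\mu\in\mathcal P$ satisfies $R_\pi(\mu)\ne0$ for all $\pi\in\Pi$.*

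*Proof.* For compact $\mathcal C\subset\Pi$, the set of $\mu$ with $R_\pi(\mu)=0$ for some $\pi\in\mathcal C$ is closed. It suffices to show that each $\pi_0$ has a compact neighborhood $\mathcal C$ for which this set has empty interior, since countably many such neighborhoods cover $\Pi$.

Let $n=8q+1$. In the nonempty open set $\{\Lambda_{\pi_0}\ne0\}$, choose pairs $(\xi_l,\zeta_l)$, $1\le l\le n$, in general position. This means that the $4n$ points $\pm\xi_i,\pm\zeta_i$ are distinct, and that $\xi_l+\zeta_l$ has no other representation as a sum of two of them.

Choose $\theta_l\in\mathcal S$ such that $\hat\theta_l(-\omega)$ equals one near $\omega=\xi_l+\zeta_l$ and zero near all the other sums. Choose real $\varphi_l$ such that $\hat\varphi_l$ consists of four narrow nonnegative bumps of unit mass at $\pm\xi_l,\pm\zeta_l$. For narrow enough bumps, (4.2) shows that for every $\pi$,
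$$\langle\theta_l,B_\pi(\varphi_i,\varphi_j)\rangle=0\quad\text{unless }i=j=l.$$
It also shows that $c_l(\pi)=\langle\theta_l,B_\pi(\varphi_l,\varphi_l)\rangle$ is nonzero at $\pi_0$. As a second difference of $\langle\theta_l,R_\pi\rangle$, the function $c_l$ is continuous. Choose $\mathcal C$ so that $|c_l|\ge c>0$ on $\mathcal C$ for all $l$.

Let $\mu\in\mathcal P$. After mixing it with an arbitrarily small amount of a dominating density, as in Lemma 4.1, we may assume that $\mu_s=\mu+\sum_ls_l\varphi_l\in\mathcal P$ for all $s$ in a cube $I\subset\mathbb R^n$ around $0$. Then
$$\langle\theta_l,R_\pi(\mu_s)\rangle=\tfrac12c_l(\pi)s_l^2+(\text{an affine function of }s).$$
For $\pi\in\mathcal C$, let $E=E_{\pi,\delta}$ be the set of $s\in I$ at which all $n$ of these numbers have modulus at most $\delta$.

We bound $|E|$ by Weyl differencing. If $s$, $s+x$, $s+y$ and $s+x+y$ lie in $E$, then $|x_ly_l|\le4\delta/c$ for every $l$. So $\min(|x_l|,|y_l|)\le C\delta^{1/2}$ for every $l$, and the set of such triples $(s,x,y)$ has measure at most $C\delta^{n/2}$. By Cauchy–Schwarz, the same measure satisfies
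$$\int|E\cap(E-x)|^2\,dx\ge|E|^4/|I-I|.$$
Hence $|E_{\pi,\delta}|\le C\delta^{n/8}$, uniformly over $\pi\in\mathcal C$.

By the Lipschitz hypothesis, the set of $s\in I$ with $R_\pi(\mu_s)=0$ for some $\pi\in\mathcal C$ is covered by $\mathcal O(\delta^{-q})$ sets $E_{\pi,\delta}$. Its measure is therefore $\mathcal O(\delta^{1/8})$ for all small $\delta$, and hence zero. Its complement contains points arbitrarily close to $s=0$. ∎

A *library* is a finite-dimensional linear space of models with regular interaction potentials. Call $(K,\eta)$ *exceptional* if, modulo a polynomial in $K$ and a translation of $\eta$, it is a pair $(K^\circ,\eta)$ from case (b) or (c) of Lemma 4.6. Write $\mathcal N_s=\mathcal N(0,sI_d)$, with $\mathcal N_0=\delta_0$.

**Theorem 5.1.** *Fix a library and a model $M$ whose potential $K$ is regular and not a polynomial. Let $\mu_t$ denote a solution for $M$ starting from $\mu_0\in\mathcal P$, on any interval $[0,T)$.*

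*(1) Let $\eta$ be a density such that $(K,\eta)$ is not exceptional. For generic $\mu_0$, the curve $\eta*\mu_t$ solves no equation in the library.*

*(2) For generic $\mu_0$ the following holds. Suppose that $\tilde\mu_t$ is a solution for a library model $\tilde M$, and that for some $\epsilon,\tilde\epsilon\ge0$,*
$$\mathcal N_{\epsilon^2}*\mu_t=\mathcal N_{\tilde\epsilon^2}*\tilde\mu_t,\qquad0\le t<T.$$
*Then $\tilde\epsilon=\epsilon$, $\tilde\mu_t=\mu_t$, and $\tilde K-K$ is a polynomial.*

*Proof.* (1) Let $\pi$ be the vector of library coefficients. The residual is affine in $\pi$, and $\Lambda_\pi\not\equiv0$ by Lemma 4.6. Apply Lemma 5.1.

(2) If $\tilde\epsilon>\epsilon$, then $|\hat\mu_0(\xi)|\le e^{-|\xi|^2/j}$ for some integer $j\geq1$. For each $j$, this condition defines a closed subset of $\mathcal P$ consisting of analytic densities. It misses the dense set of compactly supported densities, so it is nowhere dense. Generically, therefore, $s=\epsilon^2-\tilde\epsilon^2\ge0$, and $\tilde\mu_t=\mathcal N_s*\mu_t$.

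Let $\Pi$ consist of the pairs $(s,\tilde M)$ for which $s>0$ or $\tilde K-K$ is not a polynomial, and put $\eta_\pi=\mathcal N_s$. This set is relatively open in the product of $[0,\infty)$ with the library, so it is locally compact. The Lipschitz hypothesis holds because the heat semigroup is differentiable on $\mathcal S$. For $s>0$, Lemma 4.6 gives $\Lambda_\pi\not\equiv0$. For $s=0$, we have $\Lambda_\pi(\xi,\xi)=4|\xi|^2(\hat K-\hat{\tilde K})(\xi)\not\equiv0$. By Lemma 5.1, generically no element of $\Pi$ fits the data. ∎

Once $\mu_t$ is determined, identifying the remaining coefficients is the problem without extrinsic noise, which is governed by the rank condition of [1].

### 5.2. An unknown noise law

We now compare two systems $(M_1,\eta_1)$ and $(M_2,\eta_2)$ with no parametric restriction. The noise laws need not have densities. Start the first system from $\eta_2*\lambda$ and the second from $\eta_1*\lambda$, so that their observed initial densities agree. Call the systems *equivalent* if the observed initial rates of change also agree:
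$$\eta_1*\mathcal A_{M_1}(\eta_2*\lambda)=\eta_2*\mathcal A_{M_2}(\eta_1*\lambda)\qquad\text{for all }\lambda\in\mathcal P.\tag{5.1}$$
This is necessary for the two systems to have the same observed dynamics. One ambiguity is unavoidable. We may *shift* a system by translating its model by $z$ and its noise by $-z$, and this preserves (5.1).

**Theorem 5.2.** *Let the two systems be equivalent. Suppose that $\hat\eta_1,\hat\eta_2$ have no zeros, that $K_1,K_2$ are regular, and that $K_1$ is not a polynomial. After shifting one system and possibly exchanging the two, one of the following holds.*

*(1) $M_1=M_2$ and $\eta_1=\eta_2$.*

*(2) $d=1$, $\eta_1=\eta_2*\eta_{a,b}$, and the two interaction potentials are $cK_a$ and $cK_b$ modulo polynomials.*

*(3) $d=1$, $\eta_1$ is $\eta_2$ convolved with a Cauchy density, and both interaction potentials are $cK_\infty$ modulo polynomials.*

*Cases (2) and (3) occur when the polynomials and local potentials vanish and the diffusivities are equal constants.*

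In this subsection the subscripts $1,2$ label the two systems.

*Proof.* Let $k_j=\hat K_j$ on $\mathbb R^d_*$, and put $m=\hat\eta_1/\hat\eta_2$. Polarize (5.1) and take Fourier transforms as in Lemma 4.1. Dividing by $\hat\eta_2(\xi+\zeta)\hat\eta_2(\xi)\hat\eta_2(\zeta)$ gives
$$m(\xi+\zeta)S_{k_1}(\xi,\zeta)=m(\xi)m(\zeta)S_{k_2}(\xi,\zeta).\tag{5.2}$$
This is the equation $\Lambda=0$ with $k=k_1\not\equiv0$ and $\gamma=mk_2$.

If $d\ge2$, Lemma 4.3 gives $k_1=k_2$, and Lemma 4.4 shows that $m$ is a character. If $d=1$ and $m$ is not a character, Lemma 4.5 gives (2) or (3). Here $b^2<0$ is impossible because $m$ has no zeros, and exchanging the systems arranges that $b<a$ or $\epsilon>0$.

Suppose finally that $m$ is a character. After a shift, $\eta_1=\eta_2=\eta$. Put $M=M_1-M_2=(K,V,D)$. Setting $\xi=\zeta$ in (5.2) shows that $K$ is a polynomial. The distribution $\mathcal A_M(\eta*\lambda)$ has a continuous Fourier transform and $\hat\eta$ has no zeros, so (5.1) gives $\mathcal A_M(\eta*\lambda)=0$.

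We use the following fact twice. If $u\in C_c$ and $\langle u,\eta*\varphi\rangle=0$ for all $\varphi\in C_c^\infty$ of integral zero, then $u=0$. Indeed, $\check\eta*u$ is constant and integrable, so it vanishes, and $\hat\eta$ has no zeros.

Polarization gives $Q_K(\eta*\varphi,\eta*\psi)=0$ for $\varphi,\psi\in C_c^\infty$ of integral zero. Translate $\psi$ by $y$ and pair with $\theta\in C_c^\infty$. One of the two terms is a polynomial in $y$ and the other tends to zero, so
$$\big\langle\nabla\theta\cdot(\nabla K*\eta*\psi),\ \eta*\varphi\big\rangle=0.$$
By the fact, $\nabla K*\eta*\psi=0$. Hence $\nabla K*\eta$ is constant. Convolution with $\eta$ preserves the degree of a polynomial and $\nabla K$ is odd, so $\nabla K=0$. What remains is $\langle D:\nabla^2\theta-\nabla V\cdot\nabla\theta,\ \eta*\lambda\rangle=0$ for all $\theta$ and $\lambda$. The fact now gives $D=0$ and $\nabla V=0$.

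The last assertion follows by integrating (3.1) against $(\eta_2*\lambda)\otimes(\eta_2*\lambda)$ and convolving the resulting identity with $\eta_2$. ∎

## 6. Examples

### 6.1. Linear Forces

Let $K$ and $V$ be quadratic, $D=0$ and $\eta=\mathcal N_{\epsilon^2}$. By Theorem 4.1, the observed density solves the equation with the same forces and with diffusion matrix
$$\tilde D=\epsilon^2(\nabla^2K+\nabla^2V).$$
The apparent diffusivity is the noise variance times a rate of contraction, and it is negative in expanding directions. In particular, the relation $\nu\approx\epsilon^2/2$ seen in [1] depends on the time scale of those examples.

### 6.2. The Swarming and Keller–Segel Models

The nonlocal examples of [1] are $K=\frac12x^2-|x|$ on the line and $K=\frac1{2\pi}\log|x|$ in the plane. The first has the form $K_a+\frac12x^2$ with $a=0$, whereas case (b) requires $a>0$. The second is not quadratic. So neither model is closed under any noise density, even by a model with a different interaction and variable diffusivity.

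For generic initial data, Theorem 5.1 shows that a fitted diffusion term cannot remove the residual. It also shows that a Gaussian noise level is determined by one experiment, whether or not intrinsic noise is present. For the Keller–Segel model, Theorem 5.2 determines the entire noise law up to a shift, among laws whose transforms have no zeros.

### 6.3. Convergence to the Wrong Model

Fix $0<a<\infty$ and take $M=(K_a,0,0)$. Then (1.1) becomes
$$\dot X^i_t=\frac1N\sum_{j\ne i}\coth\frac{\pi(X^i_t-X^j_t)}{2a}.\tag{6.1}$$
Distinct initial positions give a global solution. Indeed, symmetrization shows that $\sum_i|X^i_t|^2$ grows at most exponentially, and the decrease of the energy then prevents collisions.

Observe the particles at times $t_\ell=\ell\Delta t\in[0,T]$ with independent logistic errors of law $\eta_{a,0}$. Bin the data on a grid of width $h$ that encloses them, and let $\bar Y^i_\ell$ be the center of the bin containing the $i$th observation at time $t_\ell$.

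Let $\mathbf G\mathbf w\approx\mathbf b$ be the WSINDy system of [1], with test functions $\theta_1,\dots,\theta_n\in C^3_c(\mathbb R\times(0,T))$ and a library containing the Newtonian model $(K_0,0,0)$. Let $\mathbf w^0$ be the coefficient vector of that model. With the convention $K_0'(0)=0$ of [1], the entry of $\mathbf b-\mathbf G\mathbf w^0$ belonging to a test function $\theta$ is
$$\Delta t\sum_\ell\frac1{N^2}\sum_{i,j}\Theta^0_\theta(\bar Y^i_\ell,\bar Y^j_\ell,t_\ell),\qquad\Theta^a_\theta(x,y,t):=\partial_t\theta(x,t)-\tfrac12H^a_{\theta(\cdot,t)}(x,y).\tag{6.2}$$

**Theorem 6.1.** *For a constant $C$ depending only on $a$, $T$ and the test functions,*
$$\mathbb E\|\mathbf b-\mathbf G\mathbf w^0\|_1\le C(h+N^{-1/2}+\Delta t).$$
*If $\mathcal E$ is the event that $\mathbf G$ has full column rank and $\|\mathbf G^\dagger\|_1\le C_{\mathbf G}$, then*
$$\mathbb E\big[\|\mathbf G^\dagger\mathbf b-\mathbf w^0\|_1\mathbf 1_{\mathcal E}\big]\le CC_{\mathbf G}(h+N^{-1/2}+\Delta t).$$

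*Proof.* The function $\Theta^0_\theta$ is bounded and Lipschitz in $(x,y)$. So replacing the bin centers in (6.2) by the noisy positions costs $\mathcal O(h)$. Changing one measurement error then changes the double average by $\mathcal O(1/N)$. By the Efron–Stein inequality, its variance is $\mathcal O(1/N)$.

Put $\bar\theta=\eta_{a,0}*\theta$, with convolution in space. Applying (3.1) to the terms with $i\ne j$ shows that the double average has mean $J(t_\ell)+\mathcal O(1/N)$, where
$$J(t)=\frac1{N^2}\sum_{i,j}\Theta^a_{\bar\theta}(X^i_t,X^j_t,t).$$
By (6.1) and symmetrization, $\frac d{dt}\langle\bar\theta,\mu^N_t\rangle=J(t)+\mathcal O(1/N)$, the error coming from the diagonal terms. Since $\bar\theta$ vanishes at $t=0$ and $t=T$, we have $\int_0^TJ\,dt=\mathcal O(1/N)$.

It remains to bound the quadrature error. The function $\Theta^a_{\bar\theta}$ has a bounded time derivative and bounded spatial derivatives of orders one and two. Hence
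$$J'(t)=\mathcal O(1)+\frac1N\sum_i\chi_t(X^i_t)\dot X^i_t,$$
where $\chi_t$ is bounded and Lipschitz uniformly in $N$ and $t$. The last sum equals
$$\frac1{2N^2}\sum_{i\ne j}\big(\chi_t(X^i_t)-\chi_t(X^j_t)\big)\coth\frac{\pi(X^i_t-X^j_t)}{2a},$$
which is uniformly bounded. The quadrature error is thus $\mathcal O(\Delta t)$, and the first estimate follows. The second follows from the identity $\mathbf G^\dagger\mathbf b-\mathbf w^0=\mathbf G^\dagger(\mathbf b-\mathbf G\mathbf w^0)$ on $\mathcal E$. ∎

The event $\mathcal E$ is the conditioning hypothesis of the convergence theorem in [1]. Under that hypothesis, least squares converges to the bounded Newtonian force although the true force is singular. This remains so when the library also contains the true model.

## 7. Discussion

We asked whether measurement noise can be absorbed into a mean-field model. In two or more dimensions this requires a quadratic interaction. The obstruction is visible in (4.3): one end of the semicircle requires the fitted potential to equal the true one, while the other requires it to be deconvolved twice. On the line there is no semicircle, and the log-sinh family is exactly what survives. The same rigidity allows a non-polynomial interaction to separate intrinsic from extrinsic noise.

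Three matters remain open. First, we have classified the local terms only for constant diffusivities. For variable diffusivities, what remains after (4.9) is a linear problem of intertwining diffusion operators, related to [19]. Second, Theorem 5.1 concerns generic initial data and does not certify a particular datum. Third, the results of Section 5 are uniqueness statements at $N=\infty$. Stability estimates would be needed to turn them into error bounds for estimating $\epsilon$ and $\sigma$ together from finitely many particles.
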